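# A minimax procedure for the detection of changes in a velocity distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In fixed-design regression, we test whether the distribution of the derivative agrees, on a window of velocities, with a given baseline having a smooth positive density. Departures are measured by the $L^p$ distance, $1\le p\le2$, between distribution functions on a smaller window. For a derivative of known Hölder smoothness $\beta>1$, we find the minimax separation rate. It is the classical rate $n^{-2\beta/(4\beta+5)}$ when $\beta\ge(\sqrt{97}-1)/8$, and it is $n^{-\beta^2/(2\beta+3)}(\log n)^{-\beta(\beta+3)/(2\beta+3)}$ below this threshold. For $\beta=1$ it is $n^{-1/5+o(1)}$. The upper bounds hold for independent centered noise with bounded variance. The lower bounds hold for Gaussian noise and a sufficiently large Hölder radius.

**KEYWORDS**

Fixed-design regression; minimax testing; occupation measure; derivative estimation; valvometry

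## 1. Introduction

Bivalves react to polluted or overheated water by changing the way they move their shells. Valvometry records the gap between the two valves at equally spaced times. Two healthy animals have no reason to move at the same moments, so a change of behavior is naturally sought in a summary that ignores timing.

Bercu, Capderou and Durrieu [1] use such a summary. After studying a kernel estimator of the velocity, they compare the *histograms* of the estimated velocities of giant clams in a warm and a cold period. Their theorems concern the velocity curve, whereas their conclusion concerns its distribution. This raises the following question. How small a change in the velocity distribution can be detected when the timing of the movements is unknown?

Suppose that the velocity has Hölder smoothness $\beta$. The whole curve can be estimated at the rate $n^{-\beta/(2\beta+3)}$ [14], and a departure from a known curve can be detected at the faster rate $n^{-2\beta/(4\beta+5)}$ [8, 9]. We show that, for a smooth baseline distribution and a large enough Hölder ball, the answer moves from the first exponent to the second as $\beta$ goes from $1$ to
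$$\beta_*=\frac{\sqrt{97}-1}{8}\simeq1.106.$$
In between, the exponent is $\beta^2/(2\beta+3)$. The endpoint $\beta=1$ corresponds to the assumption of bounded acceleration made in [1].

The slow regime comes from a moiré effect. Let the velocity rise and then fall through the same range, carrying a fine ripple each time. The two ripples cancel in the histogram or reinforce each other, according to the velocities at which their crests occur. A slow deformation of the curve switches from one case to the other while the ripples stay in place in time. The data do not locate this deformation precisely enough to decide which case holds.

The closest work we know is that of Dette, Dhar and Wu [6]. They compare the velocity densities of two convex regression functions with Lipschitz second derivatives, and obtain a limit law and local power under dependent errors. Convexity means that each velocity is attained only once, which excludes the effect above. For non-monotone curves, the first-order derivative of the distribution with respect to the curve is due to Chernozhukov, Fernández-Val and Galichon [3]. It is extended in [4] to give inference on distributions of partial effects whose estimators satisfy a functional central limit theorem. Collier [5] showed that an unknown time shift costs at most a logarithmic factor when two curves are compared. Our null hypothesis leaves an infinite-dimensional deformation free, and to our knowledge its separation rate has not been determined.

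Section 2 sets out the model and the procedure, and Section 3 states the results. Section 4 comments on their scope. Appendices A, B and C contain the proofs.

## 2. Estimation of the velocity distribution

We observe
$$Y_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n. \tag{1}$$
The velocity is $v=f'$, and its distribution function is
$$F_f(y)=\operatorname{Leb}\{x\in[0,1]:f'(x)\le y\}.$$
As in [1], only a window of velocities is examined. Fix nondegenerate compact intervals $I\subset I_1\subset J$, each inside the interior of the next. Given a baseline $F_0$ and $1\le p\le2$, we test
$$\mathsf H_0:\ F_f=F_0\text{ on }J\qquad\text{against}\qquad\mathsf H_1(\rho):\ \|F_f-F_0\|_{L^p(I)}\ge\rho.$$

Let $K$ be a $C^\infty$ kernel supported in $]0,1[$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_{\ell,x}(t)=\ell^{-1}K(\pm(t-x)/\ell)$, with the plus sign if $x\le1/2$ and the minus sign otherwise. A *subgrid* $\mathcal G$ is a residue class of indices modulo some $m$. For $s=1,2$, it gives the estimator
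$$\widehat f^{(s)}_\ell(x)=\frac{(-1)^sm}{n}\sum_{k\in\mathcal G}Y_kK^{(s)}_{\ell,x}(t_k). \tag{2}$$

We split the indices modulo $3$. One class provides a pilot $\tilde f$, and we write
$$\tilde v=\tilde f',\qquad b=\tilde f'',\qquad e=v-\tilde v.$$
Let $B>0$ be a Lipschitz constant of $F_0$. The pilot is *regular* if $|b(x)|\ge1/(2B)$ whenever $\tilde v(x)\in I_1$. If it is not regular, we reject.

For a regular pilot, $F_f$ is close to $F_{\tilde f}-\Pi w$, where
$$\Pi w(y)=\sum_{x\in X:\ \tilde v(x)=y}\frac{w(x)}{|b(x)|},\qquad w(x)=e(x)-\frac{e(x)e'(x)}{b(x)}+g_x\Big(-\frac{e(x)}{b(x)}\Big). \tag{3}$$
Here $g_x(d)=v(x+d)-v(x)-v'(x)d$, and the set $X$ is defined in Appendix A. The two other classes provide estimators $\widehat w_1,\widehat w_2$ of $w$, which are independent given the pilot. We put $\widehat F_i=F_{\tilde f}-\Pi\widehat w_i$ and reject for large values of
$$T_n=\int_I(\widehat F_1-F_0)(\widehat F_2-F_0)\,dy. \tag{4}$$

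## 3. Theoretical results

We use the following assumptions.

$(\mathcal A_1)$ The function $f$ belongs to $\Sigma(\beta,L)$. With $q=\lceil\beta\rceil$, this means that $f,\dots,f^{(q)}$ are bounded by $L$ on $[0,1]$ and that $|f^{(q)}(x)-f^{(q)}(x')|\le L|x-x'|^{\beta+1-q}$.

$(\mathcal A_2)$ The baseline $F_0:J\to\,]0,1[$ is $C^\infty$, with $F_0'>0$.

$(\mathcal A_3)$ The $\varepsilon_k$ are independent and centered, with variances at most $\sigma^2$, where $\sigma>0$.

The *risk* of a test against $\mathsf H_1(\rho)$ is the sum of its largest type I and type II error probabilities over $\Sigma(\beta,L)$. Set
$$\rho_n=\begin{cases}n^{-\beta^2/(2\beta+3)}(\log n)^{-\beta(\beta+3)/(2\beta+3)}&\text{if }1<\beta<\beta_*,\\[2pt] n^{-2\beta/(4\beta+5)}&\text{if }\beta\ge\beta_*.\end{cases}$$

We begin with the performance of the procedure.

**Theorem 3.1.** *Let $\beta>1$ and $0<\alpha<1$. Under $(\mathcal A_1)$–$(\mathcal A_3)$, there is a constant $A$ such that the test of Section 2, suitably tuned, has risk at most $\alpha$ against $\mathsf H_1(A\rho_n)$ for all large $n$.*

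**Proof.** See Appendix A. □

**Remark.** The term $\Pi e$ is the derivative found in [3], and the other two terms in (3) go beyond it. To estimate them we use polynomial approximation, as in [2, 10], and truncated multiscale products, as in [12, 13]. The proof needs only that $F_0$ be Lipschitz.

The rate cannot be improved for any baseline satisfying $(\mathcal A_2)$.

**Theorem 3.2.** *Let $\beta>1$ and $0<\alpha<1$. Assume $(\mathcal A_2)$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. There is $L_0$, depending on $\beta$, $F_0$ and the windows, such that for each $L\ge L_0$ there is $a>0$ for which every test has risk at least $\alpha$ against $\mathsf H_1(a\rho_n)$ for all large $n$.*

**Proof.** See Appendix B. □

**Remark.** For $\beta\ge\beta_*$, this is Ingster's argument [9]. For $\beta<\beta_*$, we use priors with matching moments, following [2, 10]. The new ingredient is a family of curves that depends slowly on a parameter while its velocity distribution oscillates rapidly in that parameter.

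Under bounded acceleration we obtain the exponent, but not the logarithmic factor.

**Theorem 3.3.** *Let $\beta=1$ and $0<\alpha<1$. Under $(\mathcal A_1)$–$(\mathcal A_3)$, there are $A$ and a test with risk at most $\alpha$ against $\mathsf H_1(A(\log n/n)^{1/5})$ for all large $n$. If the noise is i.i.d. $\mathcal N(0,\sigma^2)$ and $L$ is large enough, then for every $\delta>0$ the smallest risk against $\mathsf H_1(n^{-1/5-\delta})$ tends to one.*

Finally, the baseline may be replaced by a second record.

**Corollary 3.4.** *Let $\beta>1$ and $B>0$. Observe two independent records (1) satisfying $(\mathcal A_3)$, with regression functions $f,g\in\Sigma(\beta,L)$. Test the hypothesis that $F_f$ and $F_g$ are equal and $B$-Lipschitz on $J$, against $\|F_f-F_g\|_{L^p(I)}\ge\rho$. The rate $\rho_n$ is attainable as in Theorem 3.1. For i.i.d. Gaussian noise and $L$ large enough, it is optimal as in Theorem 3.2.*

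**Proof.** Both statements are proved in Appendix C. □

## 4. Comments on valvometry data

Above $\beta_*$, ignoring the timing of the movements costs nothing in rate. Under bounded acceleration alone, the exponent is $1/5$, whereas a known reference curve would give $2/9$. In terms of exponents, detecting a change in the histogram is then as hard as estimating the entire velocity curve.

These results are asymptotic, and no numerical study is reported. The procedure uses $\beta$, $L$ and $\sigma$, and it does not cover the serial correlation observed in [1].

## Appendix A. Proof of the upper bound

Throughout the appendices, $n$ is large and the constants $C$ depend on neither $n$ nor $f$. Put
$$h=n^{-1/(2\beta+3)},\quad\tau=h^\beta,\quad H=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+3)},\quad R=H^\beta,\quad\ell_*=n^{-2/(4\beta+5)}.$$
We have $\ell_*\le h$. Also, $\tau\le\ell_*$ if and only if $4\beta^2+\beta-6\ge0$, that is, $\beta\ge\beta_*$. For $\beta>1$,
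$$\rho_n=\max(R/\log n,\ell_*)^\beta,\qquad R^{3/2}+H^{3\beta-2}=o(\rho_n). \tag{A.1}$$
Indeed, $H^{3/2}=o(\ell_*)$, while $3\beta-2>\beta^2$ for $1<\beta<2$ and $3\beta-2\ge3\beta/2$ for $\beta\ge2$.

For $\ell_*\le\ell\le1/2$ and $m=O(\log n)$, the estimator (2) satisfies
$$\big|\mathbb E\widehat f^{(s)}_\ell(x)-f^{(s)}(x)\big|\le C\ell^{\beta+1-s},\qquad\operatorname{Var}\widehat f^{(s)}_\ell(x)\le\frac{Cm}{n\ell^{2s+1}}, \tag{A.2}$$
where $s=2$ is used only if $\beta>1$. The variance bound is immediate. For the bias, replacing the sum by an integral costs $Cm/(n\ell^{s+1})$, and $m/n\le\ell_*^{\beta+2}$. Integration by parts and Taylor's formula then give (A.2).

### The pilot

**Lemma A.1.** *For $\beta\ge1$, there is an estimator $\tilde f\in\Sigma(\beta,L)$, using one class modulo $3$, such that with probability at least $1-\alpha/8$,*
$$\|e\|_\infty\le C_1R,\qquad\|e\|_4\le C\tau,\qquad\text{and, if }\beta>1,\quad\|e'\|_\infty\le CH^{\beta-1}. \tag{A.3}$$

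**Proof.** We use medians of independent estimates [11]. Split the class into an odd number of subgrids, equal to a large multiple of $\log n$, and let $v_1$ be the median of their estimates $\widehat f'_H$. Each has mean squared error at most $CR^2$. The inequalities of Chebyshev and Hoeffding give $\max_k|v_1(t_k)-v(t_k)|\le CR$ with probability at least $1-1/n$.

Next split the class into five subgrids, and let $v_2$ be the median of their estimates $\widehat f'_h$. Then $\mathbb P(|v_2(x)-v(x)|>t\tau)\le Ct^{-6}$, so $\mathbb E\|v_2-v\|_4^4\le C\tau^4$. Hence $\|v_2-v\|_4\le C\tau$ with probability at least $1-\alpha/16$.

Fix a $C^1$-dense sequence in $\Sigma(\beta,L)$. Let $\tilde f$ be its first element whose derivative satisfies these two inequalities in place of $v$, with doubled constants, and let $\tilde f=0$ if there is none. Since $e$ is Lipschitz, the first two bounds follow. The third follows from $e'(x)=-\int eK'_{H,x}+O(H^{\beta-1})$. □

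For the rest of this appendix, $\beta>1$ and we condition on a pilot satisfying (A.3).

Under $\mathsf H_0$, this pilot is regular. To see this, let $v(x)$ be interior to $J$. An interval of length $\delta$ with endpoint $x$ is mapped by $v$ into an interval of length $(|v'(x)|+o(1))\delta$. Since $F_f$ is $B$-Lipschitz on $J$, letting $\delta\to0$ gives $|v'(x)|\ge1/B$. Regularity now follows from (A.3).

Under the alternative, an irregular pilot leads to a correct rejection. We may therefore assume regularity.

### Expansion of the distribution function

Put $r=8BC_1R$. Call $y\in I$ *good* if it is at distance more than $2Lr$ from both $\tilde v(0)$ and $\tilde v(1)$. Let $X$ be the set of $x$ such that $\tilde v(x)$ is good.

**Lemma A.2.** *The operator $\Pi:L^2(X)\to L^2(I)$ has norm at most $C$, and*
$$\|F_f-F_{\tilde f}+\Pi w\|_{L^2(I)}\le C\rho_n.$$

**Proof.** The function $\tilde v$ is strictly monotone on each component of $\tilde v^{-1}(I_1)$. A component containing neither $0$ nor $1$ is mapped onto $I_1$, so it has length at least $|I_1|/L$. The number of components is thus bounded. A change of variables shows that $\|\Pi\|\le C$ and that $F_{\tilde f}$ is $C$-Lipschitz on $I_1$. Consequently $|F_f-F_{\tilde f}|\le CR$ on $I$. The levels that are not good have measure $O(R)$ and contribute $O(R^{3/2})$ to the norm.

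Let $y$ be good, and suppose that $|\tilde v(x')-y|\le r/(8B)$. Regularity gives $L\ge|b(x')|\ge1/(2B)$, and therefore $x'\in[r,1-r]$. Within distance $2r$ of $x'$, the derivatives of $v$ and $\tilde v$ have a common sign and modulus at least $1/(4B)$. In particular, $\tilde v=y$ has a root within $r/2$ of $x'$.

This applies to every root $x$ of $\tilde v=y$, and to every point where the sets $\{v\le y\}$ and $\{\tilde v\le y\}$ differ. It follows that the intervals $[x-r,x+r]$ are disjoint, that the two sets agree outside them, and that each interval contains exactly one root $x+d$ of $v=y$. Hence
$$F_f(y)-F_{\tilde f}(y)=\sum_{\tilde v(x)=y}\operatorname{sign}(b(x))\,d.$$

The equation $v(x+d)=y$ reads $b(x)d=-\Psi(d)$, where $\Psi(d)=e(x)+e'(x)d+g_x(d)$. On $[-r,r]$, the function $\Psi$ has Lipschitz constant at most
$$\|e'\|_\infty+Cr^{\min(\beta-1,1)}\le CH^{\beta-1}.$$
With $d_0=-e(x)/b(x)=-\Psi(0)/b(x)$, we obtain first $|d-d_0|\le CRH^{\beta-1}$ and then $|\Psi(d)-\Psi(d_0)|\le CH^{3\beta-2}$. Since $\Psi(d_0)=w(x)$, the lemma follows from (A.1). □

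### Estimation of the correction

For a square-integrable random field $Z$, define
$$\mathsf N(Z)=\Big(\iint\operatorname{Cov}(Z(x),Z(x'))^2\,dx\,dx'\Big)^{1/4}.$$
This is the Schatten $4$-norm of the operator $\phi\mapsto\langle\phi,Z-\mathbb EZ\rangle$. It therefore satisfies the triangle inequality, and a deterministic linear operator multiplies it by at most its operator norm.

Say that $Z$ has *range* $\ell$ if its values at points more than $\ell$ apart are independent. If its standard deviation is at most $s$, then $\mathsf N(Z)\le C\ell^{1/4}s$. For independent fields $U,V$ with ranges $\ell_U,\ell_V$ and standard deviations at most $s_U,s_V$,
$$\mathsf N(UV)\le C\ell_U^{1/4}s_U\big(\|\mathbb EV\|_4+s_V\big)+C\ell_V^{1/4}s_V\|\mathbb EU\|_\infty. \tag{A.4}$$
To prove this, write $UV=(U-\mathbb EU)V+(\mathbb EU)V$. The covariance of the first term is bounded in modulus by $s_U^2m(x)m(x')\mathbf 1_{|x-x'|\le\ell_U}$, where $m^2=\mathbb EV^2$. Then use $2m(x)^2m(x')^2\le m(x)^4+m(x')^4$.

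**Lemma A.3.** *Each of the two remaining classes provides an estimator $\widehat w$ on $X$ such that*
$$\|\mathbb E\widehat w-w\|_2+\mathsf N(\widehat w)\le C\rho_n.$$

**Proof.** We estimate the three terms in (3) separately. By the triangle inequality, they may use the same observations.

If $\beta\ge\beta_*$, put $\lambda=\ell_*$. Otherwise put
$$\eta=\frac{6-\beta-4\beta^2}{24(2\beta+3)}>0,\qquad\lambda=\tau n^{-\eta},$$
so that
$$n^{-1/2}\tau^{-5/4}=\tau^\beta n^{-6\eta},\qquad h^{1/4}\le n^{-6\eta}. \tag{A.5}$$
Let $\nu=n^{-1/2}\lambda^{-5/4}$. In both cases $\nu\le\lambda^\beta$, so that $\ell_*\le\lambda\le h$, and
$$\lambda^\beta+\tau\lambda^{\beta-1}+\nu(1+\tau/\lambda)\le C\rho_n. \tag{A.6}$$
In the first case, this holds because $\tau\le\lambda$. In the second, each term is smaller than $\tau^\beta$ by a positive power of $n$.

*The linear term.* The estimator $\widehat f'_\lambda-\tilde v$ of $e$ has bias $O(\lambda^\beta)$ and $\mathsf N=O(\nu)$.

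*The quadratic term.* Let $\ell_j=2^{-j}h$, and choose $D$ with $\lambda\le\ell_D<2\lambda$. Compute $\widehat e_j=\widehat f'_{\ell_j}-\tilde v$ on one subgrid modulo $6$ of the class, and $\widehat a_j=\widehat f''_{\ell_j}-b$ on the other. With $\widehat a_{-1}=0$, estimate $ee'$ by
$$W=\sum_{j=0}^D(\widehat a_j-\widehat a_{j-1})\,\widehat e_{D-j}.$$
By independence,
$$ee'-\mathbb EW=e(e'-\mathbb E\widehat a_D)+\sum_{j=0}^D\mathbb E(\widehat a_j-\widehat a_{j-1})\,(e-\mathbb E\widehat e_{D-j}).$$
The first term has $L^2$ norm $O(\tau\lambda^{\beta-1})$. The summand $j=0$ is $O(\lambda^\beta)$. For $j\ge1$, the summand is at most
$$C\ell_j^{\beta-1}\ell_{D-j}^\beta\le C\tau\lambda^{\beta-1}2^{-(D-j)}.$$
Moreover, (A.2)–(A.4) give
$$\mathsf N(W)\le\frac C{\sqrt n}\sum_{j=0}^D\Big(\ell_j^{-9/4}\,\tau\,2^{3(D-j)/2}+\ell_{D-j}^{-5/4}\Big)\le C\nu(1+\tau/\lambda).$$
Since $1/|b|\le2B$ on $X$, inequality (A.6) settles the first two terms.

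*The last term, for $\beta\ge\beta_*$.* We estimate it by zero. With $\gamma=\min(\beta,2)$, its $L^2$ norm is at most $C\|e\|_4^\gamma\le C\tau^\gamma\le C\rho_n$, by $\tau\le\ell_*$ and (A.1).

*The last term, for $\beta<\beta_*$.* It equals $G_x(z_0)$, where $G_x(z)=g_x(rz)$ on $[-1,1]$ and $z_0=-e(x)/(b(x)r)\in[-1,1]$. Both $\|G_x\|_\infty$ and the $(\beta-1)$-Hölder constant of $G_x'$ are $O(R^\beta)$.

Let $M=\lfloor\delta\log n\rfloor$, with $0<\delta\le1$ to be chosen. The letter $\Lambda$ will denote factors of the form $C^M(\log n)^C$, with $C$ independent of $\delta$.

We use two classical facts [7]. The de la Vallée Poussin mean of the Chebyshev series is a linear operator of norm at most $3$ on $C[-1,1]$, with values of degree less than $2M$, which reproduces polynomials of degree $M$. By Jackson's theorem, a function whose derivative has $(\beta-1)$-Hölder constant one is within $CM^{-\beta}$ of a polynomial of degree $M$. The coefficients of the $k$th Chebyshev polynomial have absolute sum at most $3^k$. There are therefore signed measures $\mu_k$, independent of $x$ and $f$, with total variation at most $C^M$, such that
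$$\Big|G_x(z_0)-\sum_{k<2M}c_k(x)z_0^k\Big|\le C(R/M)^\beta,\qquad c_k(x)=\int G_x\,d\mu_k. \tag{A.7}$$

Split the class into $2M$ subgrids numbered from $0$. On subgrid $0$, compute
$$U_k(x)=\int\big(\widehat f'_\lambda(x+rz)-\widehat f'_\lambda(x)-rz\widehat f''_\lambda(x)\big)\,d\mu_k(z).$$
As $\lambda\le r$, this field has range $4r$. By (A.2),
$$|c_k|\le\Lambda\tau^\beta,\qquad|\mathbb EU_k-c_k|\le\Lambda\tau^\beta n^{-\eta(\beta-1)},\qquad s_{U_k}\le\Lambda\tau n^{-1/2}\lambda^{-5/2}. \tag{A.8}$$

Let $S=\lfloor\eta\log_2n\rfloor$, so that $2^{-S}H\ge\lambda$. On subgrid $i\ge1$, compute
$$\Delta_{i,0}=\widehat f'_H-\tilde v,\qquad\Delta_{i,j}=\widehat f'_{2^{-j}H}-\widehat f'_{2^{1-j}H}\quad(1\le j\le S).$$
Since $M/(nH^3)\le R^2$, we have
$$|\mathbb E\Delta_{i,j}|\le CR2^{-\beta j},\qquad(\mathbb E\Delta_{i,j}^2)^{1/2}\le CR2^{3j/2}.$$
We estimate $z_0^k$ by $V_0=1$ and
$$V_k=(-br)^{-k}\sum_{j_1+\dots+j_k\le S}\ \prod_{i=1}^k\Delta_{i,j_i}.$$
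This field has range $2H$. For each $i$, the error $e$ is the sum of the $\mathbb E\Delta_{i,j}$ and a remainder $O(R2^{-\beta(S+1)})$, to which we give the index $j=S+1$. Expanding $e^k$ accordingly, and writing $|j|=j_1+\dots+j_k$, we find for $k\ge1$
$$|\mathbb EV_k-z_0^k|\le C^k\sum_{|j|>S}2^{-\beta|j|}\le C^k2^{-S}(1-2^{1-\beta})^{-k}\le\Lambda n^{-\eta}.$$
Independence of the subgrids also gives
$$(\mathbb EV_k^2)^{1/2}\le C^k\sum_{|j|\le S}2^{3|j|/2}\le C^k4^S(1-2^{-1/2})^{-k}\le\Lambda n^{2\eta}.$$

The estimator of $G_x(z_0)$ is $\sum_{k<2M}U_kV_k$. By (A.7) and (A.8), its bias is at most
$$C(R/M)^\beta+\Lambda\tau^\beta n^{-\eta(\beta-1)}.$$
By (A.4) and (A.5), its norm $\mathsf N$ is at most
$$\Lambda n^{2\eta}\big(\tau^{5/4}n^{-1/2}\lambda^{-5/2}+h^{1/4}\tau^\beta\big)\le\Lambda\tau^\beta n^{-3\eta/2}.$$
Choose $\delta$ so small that these factors $\Lambda$ are at most $n^{\eta(\beta-1)/2}$. Both bounds are then $O((R/\log n)^\beta)$. □

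### The test

Let $\Gamma=F_f-F_0$. By Lemmas A.2 and A.3, $\widehat F_i-F_0=\Gamma+b_i+Z_i$ on $I$, where the $b_i$ are deterministic, the $Z_i$ are independent and centered, and $\|b_i\|_2+\mathsf N(Z_i)\le C\rho_n$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle\phi,Z_i\rangle^2\le\|\phi\|_2^2\,\mathsf N(Z_i)^2,\qquad\mathbb E\langle Z_1,Z_2\rangle^2\le\mathsf N(Z_1)^2\,\mathsf N(Z_2)^2.$$
Expanding (4), we obtain
$$\mathbb E\big|T_n-\|\Gamma\|_2^2\big|\le C\rho_n(\|\Gamma\|_2+\rho_n). \tag{A.9}$$
Reject when $T_n>A_0^2\rho_n^2/2$, with $A_0\ge1$. By Markov's inequality, the conditional probability of error is at most $C/A_0$, both when $\Gamma=0$ and when $\|\Gamma\|_2\ge A_0\rho_n$. Take $A_0$ large, and add the probability that (A.3) fails. Since $\|\Gamma\|_p\le C\|\Gamma\|_2$, Theorem 3.1 follows. □

## Appendix B. Proof of the lower bound

It suffices to treat $p=1$. The risk of any test is at least one minus the total variation distance between a mixture of null laws and a mixture of alternative laws.

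Put $Q(u)=F_0^{-1}(3u)$ on $\mathcal U=F_0(J)/3\subset\,]0,1/3[$. Choose a $C^\infty$ velocity $\bar v$ such that
$$\bar v(u)=\bar v(1-2u)=Q(u)\qquad(u\in\mathcal U),$$
with $\bar v>\max J$ between these two sweeps and $\bar v<\min J$ before and after them. Let $\bar f(x)=\int_0^x\bar v$. The time spent below the level $Q(u)$ is $u+2u$, so $\bar f$ satisfies $\mathsf H_0$.

### The case $\beta\ge\beta_*$

Place of order $1/\ell_*$ disjoint intervals $]u_j,u_j+\ell_*[$ in $F_0(I)/3$. For a nonzero $C^\infty$ function $\phi$ supported in $]0,1[$, independent uniform signs $\epsilon_j$ and $0<\delta\le1$, let
$$f(x)=\bar f(x)+\delta\ell_*^{\beta+1}\sum_j\epsilon_j\,\phi\Big(\frac{x-u_j}{\ell_*}\Big).$$
These functions lie in a fixed ball $\Sigma(\beta,L_0)$, and their velocities are still increasing on $\mathcal U$. Computing the area between the two velocity graphs in both directions gives
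$$\|F_f-F_0\|_{L^1(I)}=\|f'-\bar v\|_1\ge\delta\ell_*^\beta/C.$$
Each sampled bump, divided by $\sigma$, has squared norm $d_j\le C\delta^2n\ell_*^{2\beta+3}$. The likelihood ratio of the mixture with respect to $\bar f$ has second moment
$$\prod_j\cosh d_j\le\exp(C\delta^4n^2\ell_*^{4\beta+5})=\exp(C\delta^4).$$
Taking $\delta$ small proves the claim.

### The case $1<\beta<\beta_*$

*The curves.* Let $M$ be an integer of order $\log n$, to be fixed below, and put $\omega=R/(2\pi M)$. Place of order $1/H$ consecutive blocks $\mathcal U_j=[u_j,u_j+H]$ in $F_0(I)/3$.

Choose nonzero $C^\infty$ functions $\chi,\psi\ge0$ supported in $]0,1/2[$, with $\psi=1$ on the support of $\chi$. On $\mathcal U_j$, write $\xi=(u-u_j)/H$. Set $\psi_j(\xi)=\psi(\xi)-\gamma_j\psi(\xi-1/2)$, with $\gamma_j$ defined by
$$\int_{\mathcal U_j}\psi_j(\xi)Q'(u)\,du=0. \tag{B.1}$$
The $\gamma_j$ are bounded, because $Q'$ is bounded above and away from zero.

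The two sweeps reach the level $Q(u)$ at the times $c+\kappa u$, where $(c,\kappa)=(0,1)$ or $(1,-2)$. Given $\mathbf s=(s_j)$ with $0\le s_j\le R$, we replace these times, for $u\in\mathcal U_j$, by
$$x_\kappa(u)=c+z+\omega^\beta\chi(\xi)\cos\frac{z}{\kappa\omega},\qquad z=\kappa u+s_j\psi_j(\xi). \tag{B.2}$$

The perturbation of $c+\kappa u$ has a slow part and a ripple. Their first derivatives are $O(H^{\beta-1})$ and $O(\omega^{\beta-1})$, and their second derivatives are $O(H^{\beta-2})$ and $O(\omega^{\beta-2})$. Hence $x_\kappa'\to\kappa$ uniformly, and $x_\kappa'$ has a bounded $(\beta-1)$-Hölder constant.

Define $v_{\mathbf s}=Q\circ x_\kappa^{-1}$ on the time blocks $X_{j,\kappa}=c+\kappa\,\mathcal U_j$, and $v_{\mathbf s}=\bar v$ elsewhere. The functions $f_{\mathbf s}(x)=\int_0^xv_{\mathbf s}$ lie in a fixed ball $\Sigma(\beta,L_0)$. They also converge to $\bar f$ in $C^2$, uniformly in $\mathbf s$.

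*Their distributions.* We have $F_{f_{\mathbf s}}(Q(u))=x_1(u)+1-x_{-2}(u)$, in which the slow parts cancel. Suppose that $s_j=k_jR/M=2\pi\omega k_j$, with $k_j$ an integer. On $\mathcal U_j$,
$$\begin{aligned}(F_{f_{\mathbf s}}-F_0)(Q(u))&=\omega^\beta\chi(\xi)\Big(\cos\frac{u+s_j}{\omega}-\cos\frac{u-s_j/2}{\omega}\Big)\\&=\big(1-(-1)^{k_j}\big)\,\omega^\beta\chi(\xi)\cos\frac u\omega.\end{aligned}$$
If all the $k_j$ are even, $\mathsf H_0$ holds exactly. If all are odd, then, since $\omega=o(H)$,
$$\|F_{f_{\mathbf s}}-F_0\|_{L^1(I)}\ge\omega^\beta/C. \tag{B.3}$$

*Their dependence on the parameter.* On $X_{j,\kappa}$, the velocity depends only on $s=s_j$. We claim that
$$|\partial_s^kv_{\mathbf s}(x)|\le C_kH^{1-k}\qquad(k\ge1), \tag{B.4}$$
with constants independent of $M$.

Fix $x$, and write $s=H\varsigma$ and $z=x-c+\omega\zeta$. The equation $x_\kappa(u)=x$ becomes the system
$$\kappa\xi+\varsigma\psi_j(\xi)-\frac\omega H\zeta=\frac{x-c-\kappa u_j}{H},\qquad\zeta+\omega^{\beta-1}\chi(\xi)\cos\Big(\frac{x-c}{\kappa\omega}+\frac\zeta\kappa\Big)=0.$$
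The large phase $(x-c)/(\kappa\omega)$ does not involve $s$. Thus the derivatives of each positive order of the left-hand sides with respect to $(\xi,\zeta,\varsigma)$ are uniformly bounded. The Jacobian in $(\xi,\zeta)$ converges uniformly to $\operatorname{diag}(\kappa,1)$. By implicit differentiation, each derivative of $\xi$ with respect to $\varsigma$ is bounded. Since $v_{\mathbf s}(x)=Q(u_j+H\xi)$, this proves (B.4).

*Reduction to independent blocks.* The observations involve $f_{\mathbf s}$, so we must check that the perturbations do not accumulate from block to block. A change of variables and an integration by parts give
$$\Big|\int_{X_{j,\kappa}}(v_{\mathbf s}-\bar v)\,dx\Big|=\Big|\int_{\mathcal U_j}Q'(u)\big(x_\kappa(u)-c-\kappa u\big)\,du\Big|.$$
The slow part contributes zero by (B.1). The ripple has the linear phase $(u+s_j/\kappa)/\omega$ on its support, so repeated integration by parts bounds its contribution by $C_k(\omega/H)^k$ for every $k$. As $\omega/H\le R/H=H^{\beta-1}$, this is $O(n^{-3})$.

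It follows that $f_{\mathbf s}-f_{\mathbf0}=O(n^{-2})$ outside the time blocks. For $t\in X_{j,\kappa}$, Taylor's formula in $s_j$, to a sufficiently large fixed order, and (B.4) give
$$f_{\mathbf s}(t)-f_{\mathbf0}(t)=P_t(s_j)+O(n^{-2}).$$
Here $P_t$ is a real polynomial of bounded degree, $P_t(0)=0$, and its $k$th coefficient is $O(H^{2-k})$. In particular, $|P_t(s)|\le CHR$ for complex $|s|\le2R$.

Dropping the $O(n^{-2})$ terms changes the law of the data by $o(1)$ in total variation, uniformly in $\mathbf s$. Subtract $f_{\mathbf0}$ and divide by $\sigma$. The observations in $X_{j,1}\cup X_{j,-2}$ then form a Gaussian vector with identity covariance and mean $m_j(s_j)=(P_{t_k}(s_j)/\sigma)_k$. It has $O(nH)$ coordinates, so
$$\|m_j(s)\|^2\le CnH^3R^2\le C_0\log n\qquad(s\in\mathbb C,\ |s|\le2R),$$
where $C_0$ does not depend on $M$.

*The priors.* Let the $k_j$ be independent binomial $(M,1/2)$ variables, conditioned to be even under the null and odd under the alternative. For a standard Gaussian vector $Z$, the likelihood ratio
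$$\mathcal L(s)=\exp\big(m_j(s)^\top Z-m_j(s)^\top m_j(s)/2\big)$$
is entire in $s$. For $|s|\le2R$,
$$\mathbb E|\mathcal L(s)|=\exp\big(\|\operatorname{Im}m_j(s)\|^2/2\big)\le n^{C_0/2}.$$
The total variation distance between the two mixtures on block $j$ is $2^{-M}\mathbb E|\Xi|$, where, by the residue theorem,
$$\Xi=\sum_{k=0}^M(-1)^{M-k}\binom Mk\mathcal L\Big(\frac{kR}M\Big)=\frac{M!\,(R/M)^M}{2\pi i}\oint_{|s|=2R}\frac{\mathcal L(s)\,ds}{\prod_{k=0}^M(s-kR/M)}.$$
Each factor of the denominator has modulus at least $R$, and $M!\le M^M$. Hence $\mathbb E|\Xi|\le2n^{C_0/2}$.

Take $M=\lceil(C_0+2)\log_2n\rceil$. Summing over fewer than $n$ blocks shows that the total variation distance between the two full mixtures tends to zero. By (B.3), the alternatives are at distance at least $a(R/\log n)^\beta=a\rho_n$ for some $a>0$. This proves Theorem 3.2. □

## Appendix C. Proofs for bounded acceleration and for two records

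**Proof of Theorem 3.3.** Take the pilot of Lemma A.1 with $\beta=1$, and put $\epsilon=C_1(\log n/n)^{1/5}$. Reject when $\sup_{I_1}|F_{\tilde f}-F_0|>B\epsilon$. On the event (A.3),
$$F_f(y-\epsilon)\le F_{\tilde f}(y)\le F_f(y+\epsilon),$$
and the same holds with $f$ and $\tilde f$ exchanged. On this event, the test accepts under $\mathsf H_0$, and acceptance implies $\sup_I|F_f-F_0|\le2B\epsilon$. This gives the upper bound.

For the lower bound, choose $\beta'\in\,]1,\beta_*[$ with $\beta'^2/(2\beta'+3)<1/5+\delta$, and apply the second construction of Appendix B with $\beta'$. Its curves converge to $\bar f$ in $C^2$. They therefore belong to $\Sigma(1,L)$ for large $n$ whenever $L>\max_{0\le i\le2}\|\bar f^{(i)}\|_\infty$, a condition that does not involve $\delta$. Their separation exceeds $n^{-1/5-\delta}$, and the total variation distance between the mixtures tends to zero. □

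**Proof of Corollary 3.4.** Build a pilot for each record, and reject if either is irregular. The argument after Lemma A.1 uses only the Lipschitz constant $B$, so under the null both pilots are regular whenever both satisfy (A.3). In (4), replace $\widehat F_i-F_0$ by the difference between the $i$th estimators of $F_f$ and $F_g$. Lemmas A.2 and A.3 give (A.9) with $\Gamma=F_f-F_g$, and the upper bound follows as before.

For the lower bound, choose $F_0$ satisfying $(\mathcal A_2)$ with $F_0'\le B$, and fix $g=\bar f$. The second record then has a known law, and Theorem 3.2 applies to the first. □
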